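# The Cost of Two-Sided Fairness: A Tight √k Bound for Ordinal Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much recommendation quality must be given up for two-sided fairness in the model of *FairRec* (Patro et al., WWW 2020). Each customer receives $k$ distinct products, each producer is owed a minimum exposure, and customers must be envy-free up to one item (EF1). If the top-$k$ lists miss the exposure guarantees by $D$ units in total, replacing $D$ recommendations satisfies the producers. We show that adding EF1 multiplies this number by $\Theta(\sqrt k)$ in the worst case for *ordinal* algorithms, which, like FairRec, use only the customers' rankings. For envy-freeness up to $c\le k$ items, the factor lies between $\Omega(\sqrt{k/c}/\log 2c)$ and $4\sqrt{k/c}$.

The lower bound uses very large instances in which producers are owed their full maximin share. The upper bound assumes at least $2k$ products and is existential. For algorithms that also see the relevance scores, we prove a lower bound of $\Omega(\log k)$ using fewer than $k^2$ products.

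## 1 Introduction

A platform that shows every customer her $k$ most relevant products may leave many producers almost unseen. Patro et al. [16] proposed to protect both sides: (i) **producers** receive a minimum exposure, which can be as large as their maximin share, and (ii) **customers** share the resulting burden, in the sense of EF1. Their experiments indicate that the loss in quality is small. We ask how small a loss can be guaranteed.

The natural benchmark is the *shortfall* $D$, the total exposure that the top-$k$ lists fail to give to under-exposed producers. Without a fairness requirement for customers, exactly $D$ top-$k$ recommendations have to be replaced. One might hope that EF1 only redistributes these replacements.

It can instead multiply them. A customer who loses products may envy others unless she receives good substitutes. These must be taken from a second group of customers, who then need substitutes from a third. For algorithms that use only rankings, we determine the worst-case cost of this cascade up to a constant factor.

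**Contributions:**

(i) We construct instances on which every ordinal EF1 algorithm that gives all producers their maximin share replaces $\Omega(\sqrt k)\,D$ recommendations (§6.1, Lemma 7.2.1). The same factor applies to the loss in mean customer utility measured in [16] (Corollary 7.3). The key step is to show that the recommended lists must behave like the bases of a matroid (§5).

(ii) We prove that $4\sqrt k\,D$ replacements suffice whenever there are at least $2k$ products (§6.2, Lemma 7.2.3). The proof uses a fixed point, and we do not claim polynomial running time. Both bounds extend to envy-freeness up to $c$ items, where they match up to $O(\log 2c)$ (Theorem 7.2).

(iii) We show that algorithms with access to the scores can still be forced to make $\Omega(\log k)\,D$ replacements (Theorem 7.4).

## 2 Background and Related Work

The closest work falls into two lines.

**Fairness in Two-Sided Platforms:** FairRec [16] and its journal version [4] let customers pick products in round-robin order, and assess the loss experimentally. Payan and Zick [17] showed that round robin can violate EF1 when an agent cannot take two copies of an item. Their example is also a run of FairRec, so the EF1 claim of [16] does not hold as stated, and we do not use it. Their repaired algorithm is EF1 but may leave lists incomplete. We therefore prove the existence statement that our upper bound needs, although our subject is the loss. Greenwood et al. [12] and Seputis et al. [18] study what producer fairness costs customers, without envy constraints. We know of no earlier bound on the cost of EF1 in terms of the shortfall.

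**Fair Allocation of Goods:** The usual price of EF1 compares total welfare and grows as the square root of the number of agents [2, 3]. Our ratio compares losses and is bounded independently of that number. Konev et al. [14] count the goods that must move to restore EF1 after a valuation changes, in a model without copies or exposure guarantees. Budish [6] and Nguyen et al. [15] obtain EF1 from market equilibria that respect capacities approximately.

We borrow several tools. The ordinal form of EF1 and its extension to $c$ items appear in [1, 10]. Our lower bound is inspired by Gale's description of matroids through bases that are optimal on all prefixes of an order [11], and it uses Erdős's argument for finding boxes in dense hypergraphs [9]. Our upper bound uses deadlines as prices, in the spirit of pseudo-markets [13] and of the finishing times in the probabilistic serial rule [5, 15]. Its rounding step follows Budish et al. [7].

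## 3 Preliminaries

### 3.1 Notation

There is a set $U$ of $m$ customers and a set $P$ of $n>k$ products. As in [16], each product is its own producer. Customer $u$ has additive scores $V_u(p)\ge0$ and a strict ranking of $P$ consistent with them. A *prefix of $u$* is an initial segment of her ranking, and $T_u$ is her prefix of size $k$. A *recommendation* $\mathcal A$ gives each customer a *list* $A_u\subseteq P$ of exactly $k$ products. We write $t^+=\max\{t,0\}$.

### 3.2 Producer Exposure

The exposure of a product is the number of lists containing it. The platform fixes an integer guarantee $\overline E\le\lfloor mk/n\rfloor$, whose largest value is the producers' maximin share. A recommendation is *feasible* if every exposure is at least $\overline E$. Let $e_p$ be the exposure of $p$ in the top-$k$ lists. The *shortfall* is
$$D=\sum_{p\in P}(\overline E-e_p)^+ .$$

### 3.3 Customer Loss

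We measure the number of replaced recommendations,
$$\mathrm{loss}(\mathcal A)=\sum_{u\in U}|T_u\setminus A_u| .$$
This is also the largest value of $\sum_u\big(V_u(T_u)-V_u(A_u)\big)$ over scores in $[0,1]$ consistent with the rankings. The mean utility used in [16] is $\mu_\phi=\frac1m\sum_u V_u(A_u)/V_u(T_u)$.

### 3.4 Envy and Ordinal Algorithms

Let $c\ge1$ be an integer. A recommendation is *EF$c$* if, for all $u,w$, some $Z\subseteq A_w$ with $|Z|\le c$ satisfies $V_u(A_u)\ge V_u(A_w\setminus Z)$. It is *SD-EF$c$* if
$$|A_u\cap S|\ge|A_w\cap S|-c\qquad\text{for all }u,w\text{ and every prefix }S\text{ of }u.$$

A recommendation is SD-EF$c$ exactly when it is EF$c$ for all scores consistent with the rankings. For sufficiency, delete from $A_w$ the $c$ products that $u$ ranks highest, and write $V_u$ as a nonnegative combination of prefix indicators. For necessity, take scores close to the indicator of a violated prefix.

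An algorithm is *ordinal* if it sees the rankings but not the scores. If such an algorithm always guarantees EF$c$, then each of its possible outputs is SD-EF$c$.

## 4 Need for a Guarantee on the Loss

### 4.1 Producer Fairness Alone Costs $D$

In a feasible recommendation, at least $\overline E-e_p$ customers receive $p$ from outside their top $k$. The loss is therefore at least $D$.

To attain $D$, start from the top-$k$ lists. While some product $q$ has exposure below $\overline E$, some product $p$ has exposure above $\overline E$. Some list then contains $p$ but not $q$, and we replace $p$ by $q$ in that list. This ends after $D$ swaps.

Let $b_p$ be the resulting exposure of $p$. Then $b_p=\overline E$ whenever $b_p>e_p$, and
$$\overline E\le b_p\le m,\qquad \sum_p b_p=mk,\qquad \sum_p(b_p-e_p)^+=\sum_p(e_p-b_p)^+=D. \tag{1}$$

### 4.2 Round Robin Has No Such Guarantee

Let $m\ge2$, $n=mk$ and $\overline E=1$. Every customer first ranks $k-1$ products of her own. The other products are $q_1,\dots,q_m$. Customer 1 ranks $q_1$ next, and each customer $u\ge2$ ranks $q_{u-1}$ and then $q_u$ next.

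Only $q_m$ is under-exposed, so $D=1$. With picking order $1,\dots,m$, FairRec gives $q_u$ to customer $u$, and its loss is $m-1$. Its ratio of loss to shortfall is thus unbounded for every fixed $k$.

### 4.3 The Quantity of Interest

Let $\Pi(k,c)$ be the supremum, over instances with $n\ge2k$ and $D>0$, of
$$\min\{\mathrm{loss}(\mathcal A)/D:\ \mathcal A\text{ is feasible and SD-EF}c\}.$$
This is the best ratio that an ordinal EF$c$ algorithm can guarantee, whatever its running time. By §4.1, $\Pi(k,c)\ge1$.

## 5 Fair Recommendations as Approximate Matroids

Let $a$ be the least positive integer with $2^a\ge(2a+2)c+1$, and put
$$M=2^a,\qquad \beta=(a+1)M,\qquad \gamma=\beta+2c+1 .$$
Minimality gives $M\le4ac$ and $a=O(\log 2c)$, so $\gamma=O(c\log^2 2c)$. For $c=1$ we have $\gamma=83$. Also put
$$\zeta=\frac1{4k^{M+1}},\qquad \varepsilon=\frac{\zeta^{k^M}}{3M}.$$

Given a recommendation $\mathcal A$, define the *rank* and *deficiency* of a set $Y\subseteq P$ by
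$$r(Y)=\max_{w\in U}|A_w\cap Y|,\qquad \mathrm{def}(Y)=k-r(Y).$$
The rank is monotone. SD-EF$c$ says that every customer holds at least $r(S)-c$ products from each of her prefixes $S$.

The last property below is the one we need. It says that typical products from a rich set $F$ raise the rank one for one, with a total error that does not depend on $k$.

**Proposition 5.1.** *Suppose that every ranking of $P$ belongs to some customer and that $\mathcal A$ is SD-EF$c$.*

*$(P_1)$ For all $Y\subseteq Y'\subseteq P$, some list $B$ of $\mathcal A$ satisfies $|B\cap Y|\ge r(Y)-c$ and $|B\cap Y'|\ge r(Y')-c$.*

*$(P_2)$ If $\mathrm{def}(Y)\ge\beta$ and $B_1,\dots,B_M$ are lists of $\mathcal A$, then there are $p_j\in B_j$ with $r(Y\cup\{p_1,\dots,p_M\})\ge r(Y)+c+1$.*

*$(P_3)$ Let $F\subseteq P$ have size $f\ge k^2/\varepsilon$, and suppose that at least a $1-\varepsilon$ fraction of its $k$-subsets are lists of $\mathcal A$. Then, for all $Y\subseteq P$ and $0\le\sigma\le k$, at least a $1-\frac1{2k}$ fraction of the $\sigma$-subsets $X\subseteq F$ satisfy*
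$$\mathrm{def}(Y\cup X)\le(\mathrm{def}(Y)-\sigma)^++\beta. \tag{2}$$

*Proof.* For $(P_1)$, take the list of a customer who has both $Y$ and $Y'$ as prefixes.

**Proof of $(P_2)$.** Put $\pi_i=M-(2i+1)c$. We prove the following claim by induction on $i=0,\dots,a$.

> If $\mathrm{def}(Y)\ge(i+1)M$, then from any $2^i$ lists we can select at most $M/2^i$ products each, so that adding the selected products to $Y$ raises its rank by at least $\pi_i$.

For $i=0$, let $B_1$ be the given list, so that $r(Y\cup B_1)=k$. By $(P_1)$, some list $B$ has $|B\cap Y|\ge r(Y)-c$ and $|B\cap(Y\cup B_1)|\ge k-c\ge r(Y)+M-c$. Select $M$ products of $(B\cap B_1)\setminus Y$, or all of them if there are fewer. In either case $B$ witnesses a gain of at least $M-c$.

Assume the claim for some $i<a$. We first show how to halve a selection. Let $W$ be a selection given by the claim, split into disjoint parts $W_j$ according to the list each product was selected from. Apply $(P_1)$ to $Y\subseteq Y\cup W$ to obtain a list $B$. Keep half of each set $(B\cap W_j)\setminus Y$, rounding up, and call the union $Z$. Since $M/2^i$ is even, $Z$ uses at most $M/2^{i+1}$ products from each list. Moreover,
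$$r(Y\cup Z)\ge\tfrac12\big(|B\cap Y|+|B\cap(Y\cup W)|\big)\ge r(Y)+\pi_i/2-c .$$

Now take $2^{i+1}$ lists and a set $Y$ with $\mathrm{def}(Y)\ge(i+2)M$. Add a halved selection from the first $2^i$ lists. If the gain is at least $M$, we are done. Otherwise the deficiency is still at least $(i+1)M$, and we add a halved selection from the other $2^i$ lists. The total gain is at least $\pi_i-2c=\pi_{i+1}$, which proves the claim.

For $i=a$, we select at most one product per list and gain $\pi_a\ge c+1$. Adding an arbitrary product from each unused list gives $(P_2)$.

**Proof of $(P_3)$.** Suppose that more than a $\frac1{2k}$ fraction of the $\sigma$-subsets violate (2). A violation requires $\sigma>\beta\ge M$. Call a tuple in $F^\sigma$ *bad* if its set of entries violates (2), for this same $\sigma$. A uniform tuple has distinct entries with probability at least $1-k^2/f\ge\frac12$. Hence more than $f^\sigma/(4k)$ tuples are bad.

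A *fiber* is a set of $f^M$ tuples obtained by fixing all but $M$ coordinates. While some fiber contains a positive number of remaining bad tuples that is less than $\zeta f^M$, delete those tuples. There are at most $k^Mf^{\sigma-M}$ fibers, and each is emptied at most once. So at most $f^\sigma/(4k)$ tuples are deleted. The remaining family $\mathcal B$ is nonempty and has density at least $\zeta$ in every fiber that it meets.

Choose a tuple in $\mathcal B$ whose entry set $X$ maximizes $r(Y\cup X)$. Apply $(P_1)$ to $Y\subseteq Y\cup X$ to obtain a list $B$, and let $Z=(B\cap X)\setminus Y$. Then
$$r(Y\cup Z)\ge|B\cap(Y\cup X)|\ge r(Y\cup X)-c. \tag{3}$$
Since the tuple is bad,
$$|Z|\le \mathrm{def}(Y)-\mathrm{def}(Y\cup X)+c<\sigma-\beta+c\le\sigma-M .$$
Reserve one coordinate for each element of $Z$, and let $M$ of the unreserved coordinates vary. The members of $\mathcal B$ in this fiber correspond to a set $H\subseteq F^M$ of density at least $\zeta$.

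Draw $M$ rows of independent uniform elements of $F$. Let $\omega_i$ be the probability that the Cartesian product of the rows lies in $H$, when the first $i$ rows have $k$ entries and the others have one. Conditioning on all rows but the $i$-th and applying Jensen's inequality gives $\omega_i\ge\omega_{i-1}^k$. Thus $\omega_M\ge\zeta^{k^M}=3M\varepsilon$.

A row of $k$ entries fails to form a list of $\mathcal A$ with probability at most $k^2/f+\varepsilon\le2\varepsilon$. By a union bound, there are lists $B_1,\dots,B_M$ with $B_1\times\dots\times B_M\subseteq H$.

We have $\mathrm{def}(Y\cup Z)\ge\mathrm{def}(Y\cup X)>\beta$. Apply $(P_2)$ to $Y\cup Z$ and these lists, and place the resulting products in the $M$ varying coordinates. The new tuple lies in $\mathcal B$, and its entry set $X'$ contains $Z$. By (3),
$$r(Y\cup X')\ge r(Y\cup Z)+c+1>r(Y\cup X).$$
This contradicts the choice of $X$. ∎

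## 6 A Hard Instance and a Matching Rule

This section gives the two constructions. Their guarantees are proved in §7.

### 6.1 The Cascade Instance

Assume $k\ge4\gamma$, and put
$$J=\lfloor\sqrt{k/\gamma}\rfloor-1,\qquad \Delta=(J+1)\gamma,\qquad s_j=(j+1)\Delta\quad(1\le j\le J).$$
Then $J\ge1$ and $s_J=(J+1)^2\gamma\le k$.

The products form disjoint sets $C_1,\dots,C_J,Q,F$, where $|C_j|=s_j$, $|Q|=s_1$ and $|F|=f=\lceil2k^2/\varepsilon\rceil$. In particular, $n\ge2k$. Let $h=k\,(n-1)!$, and let $\ell\ge2kh$ be a multiple of $k\cdot f!$. There are three kinds of customers.

- **Cascade groups $G_1,\dots,G_J$.** Group $G_1$ has $2\ell$ members, and each other group has $\ell$. A member $u$ of $G_j$ ranks $C_j$ first, then a set $X_u\subseteq F$ of size $k-s_j$, then $C_{j+1}$ (if $j<J$), and then everything else. Within $G_j$, all choices of $X_u$ occur equally often.

- **Background group $G_0$.** It has $\frac1k\big(\ell f-\sum_{j\ge1}|G_j|(k-s_j)\big)$ members. Their top-$k$ sets are the $k$-subsets of $F$, all occurring equally often.

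- **Auditors.** There is one for each of the $n!$ rankings.

Unspecified orders are arbitrary. The choice of $\ell$ makes the equal frequencies possible. We also have
$$|G_0|\ge\ell\,(f/k-J-1)\ge\ell k/\varepsilon. \tag{4}$$

The auditors contribute $h$ to the top-$k$ exposure of every product. Therefore $e_p=2\ell+h$ on $C_1$, $e_p=h$ on $Q$, and $e_p=\ell+h$ elsewhere. As $|C_1|=|Q|$, the maximin share is $mk/n=\ell+h$. We take this as $\overline E$, so that $D=\ell s_1=2\ell\Delta$.

### 6.2 The Deadline Rule

The rule has a parameter $z\in\{0,c\}$ and aims at the exposures $b_p$ of §4.1.

The **first phase** assigns fractional shares. Give each product a *deadline* $d_p\in[0,k]$, and define
$$N_t=\{p:d_p\le t\},\qquad g(S)=\min_{0\le t\le k}\big(t+|S\setminus N_t|\big),$$
$$L_u=k-g(T_u),\qquad \kappa_u=k-\min\{L_u,z\}.$$
Customer $u$ goes through the products in her order. Of each product $p$ she takes the largest share $x_u(p)\in[0,1]$ that keeps
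$$x_u(N_t)\le t\ \text{ for all }t\in[0,k],\qquad x_u(P)\le\kappa_u .$$
We will see that $L_u$ is her fractional loss. The budget $\kappa_u$ makes her leave up to $z$ lost slots open instead of taking substitutes, which damps the cascade.

Let $y_p=\sum_u x_u(p)$. The deadlines are *clearing* if $y_p\le b_p$ for all $p$, with equality whenever $d_p<k$. The rule chooses clearing deadlines.

The **second phase** rounds the shares to partial lists (Lemma 7.2.2). It then fills the open slots, moving at most one product between customers per slot (Lemma 7.2.3).

## 7 Theoretical Guarantees

We begin with the properties of the first phase. The main theorem follows, and is proved through three lemmas.

**Proposition 7.1.** *The first phase has the following properties.*

*$(Q_1)$ For all deadlines and every prefix $S$ of $u$, we have $x_u(S)=\min\{g(S),\kappa_u\}$.*

*$(Q_2)$ Clearing deadlines exist.*

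*$(Q_3)$ At clearing deadlines, $y_p\ge e_p$ whenever $d_p=k$, and $\sum_u\min\{L_u,z\}\le D$. If $z=0$, then $x_u(P)=k$ for all $u$, and $y=b$.*

*$(Q_4)$ At clearing deadlines, $\sum_u L_u^2\le2kD$.*

*Proof.* $(Q_1)$ The constraints give $x_u(S)\le\min\{g(S),\kappa_u\}$. Consider the moment when $u$ has processed exactly $S$, and suppose that her budget is not exhausted. Let $t$ be the largest value whose constraint is tight. Such a value exists because $t=0$ is tight and only finitely many values are. A processed product with share below 1 belongs to a tight set, so every product of $S\setminus N_t$ has share 1. Hence $x_u(S)=t+|S\setminus N_t|\ge g(S)$.

$(Q_2)$ With the convention $\max\emptyset=0$, we can write
$$g(S)=\min_{Y\subseteq S}\Big(\max_{p\in Y}d_p+|S\setminus Y|\Big).$$
This is continuous in $d$, so $y$ is continuous in $d$ by $(Q_1)$. Map each $d_p$ to the point of $[0,k]$ nearest to $d_p+b_p-y_p$. By Brouwer's theorem this map has a fixed point. There, $y_p=b_p$ if $0<d_p<k$, and $y_p\le b_p$ if $d_p=k$. If $d_p=0$, then $b_p\le y_p=0$, so equality holds again.

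$(Q_3)$ Let $\theta_u$ attain the minimum defining $g(T_u)$. We may take $\theta_u<k$, since $t=0$ is no worse than $t=k$. As $\kappa_u\ge g(T_u)$, property $(Q_1)$ gives
$$x_u(T_u)=k-L_u=\theta_u+|T_u\setminus N_{\theta_u}|.$$
Together with the constraint $x_u(N_{\theta_u})\le\theta_u$, this forces
$$x_u=1\text{ on }T_u\setminus N_{\theta_u},\qquad x_u=0\text{ on }N_{\theta_u}\setminus T_u,\qquad |T_u\cap N_{\theta_u}|=\theta_u+L_u\le k. \tag{5}$$
In particular, $y_p\ge e_p$ if $d_p=k$. By (1),
$$\sum_u\min\{L_u,z\}\le\sum_u\big(k-x_u(P)\big)=\sum_{p:\,d_p=k}(b_p-y_p)\le D .$$

If $z=0$, then $x_u(P)=g(P)$ for every $u$. Suppose that $g(P)<k$. A minimizer $t$ for $g(P)$ is then below $k$, and every customer has share 1 outside $N_t$. So $y_p=m\ge b_p$ whenever $d_p=k$. It follows that $\sum_p y_p\ge mk$, a contradiction. Thus $x_u(P)=k$, and $y\le b$ implies $y=b$.

$(Q_4)$ Let $\psi_u(t)=|T_u\cap N_t|-x_u(N_t)$. This function is nonnegative by (5). Indeed, for $t\le\theta_u$, customer $u$ holds nothing in $N_t\setminus T_u$. For $t\ge\theta_u$, we have $x_u(N_t)\le k-|T_u\setminus N_t|$.

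For $t\ge\theta_u$, (5) and $x_u(N_t)\le t$ also give $\psi_u(t)\ge\theta_u+L_u-t$. Hence $\int_0^k\psi_u(t)\,dt\ge L_u^2/2$.

On the other hand, for every $t<k$,
$$\sum_u\psi_u(t)=\sum_{p\in N_t}(e_p-b_p)\le D .$$
Integrating over $[0,k)$ proves $(Q_4)$. ∎

**Theorem 7.2.** *For all integers $1\le c\le k$,*
$$\tfrac16\sqrt{k/\gamma}\ \le\ \Pi(k,c)\ \le\ 4\sqrt{k/c},$$
*where $\gamma=O(c\log^2 2c)$. In particular, $\Pi(k,1)=\Theta(\sqrt k)$.*

*Proof.* If $\sqrt{k/\gamma}\le6$, the lower bound follows from $\Pi(k,c)\ge1$. Otherwise Lemma 7.2.1 gives
$$\Pi(k,c)\ge J/4\ge\big(\sqrt{k/\gamma}-2\big)/4\ge\tfrac16\sqrt{k/\gamma}.$$
The upper bound is Lemma 7.2.3, which uses Lemma 7.2.2. ∎

**Lemma 7.2.1.** *In the cascade instance, every feasible SD-EF$c$ recommendation has loss at least $JD/4$.*

*Proof.* Suppose first that more than an $\varepsilon$ fraction of the $k$-subsets of $F$ are not lists. Each background customer with such a top-$k$ set loses a product. By (4), the loss is at least $\ell k\ge\ell J\Delta/2=JD/4$. We may therefore assume that $(P_3)$ applies to $F$.

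Since $n\overline E=mk$, every product has exposure exactly $\ell+h$. The total exposure of $C_j$ is thus
$$(\ell+h)s_j\le\ell\,(s_j+\tfrac12). \tag{6}$$
Put $\rho_j=s_j-r(C_j)$. The set $C_j$ is a prefix of every member of $G_j$, so each member holds between $s_j-\rho_j-c$ and $s_j-\rho_j$ of its products. We show by induction that
$$\rho_j\ge\Delta-j\gamma\qquad(1\le j\le J). \tag{7}$$

For $j=1$, inequality (6) gives $2\ell(s_1-\rho_1-c)\le\ell(s_1+\frac12)$. Hence $\rho_1\ge\Delta-c-\frac14\ge\Delta-\gamma$.

Assume (7) for some $j<J$. If $\rho_{j+1}\ge\Delta$, there is nothing to prove. Otherwise
$$\mathrm{def}(C_{j+1})-(k-s_j)=\rho_{j+1}-\Delta<0 .$$
By $(P_3)$, at least $(1-\frac1{2k})\ell$ members $u$ of $G_j$ then satisfy $r(C_{j+1}\cup X_u)\ge k-\beta$.

Such a member holds at least $k-\beta-c$ products of her prefix $C_j\cup X_u\cup C_{j+1}$. At most $k-\rho_j$ of them lie in $C_j\cup X_u$. She therefore holds at least $\rho_j-\beta-c$ products of $C_{j+1}$. This number lies in $[0,k]$, so $G_j$ accounts for at least $\ell(\rho_j-\beta-c-\frac12)$ exposures of $C_{j+1}$.

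Adding the exposures due to $G_{j+1}$ and using (6), we obtain
$$\big(\rho_j-\beta-c-\tfrac12\big)+\big(s_{j+1}-\rho_{j+1}-c\big)\le s_{j+1}+\tfrac12 .$$
Thus $\rho_{j+1}\ge\rho_j-\gamma$, which proves (7).

Every member of $G_j$ loses at least $\rho_j$ products of her top $k$. Therefore
$$\mathrm{loss}(\mathcal A)\ge\ell\sum_{j=1}^J(\Delta-j\gamma)=\frac{\ell J\Delta}{2}=\frac{JD}{4}.\qquad∎$$

For the upper bound, fix clearing deadlines. Call a set $A$ *independent* if $|A\cap N_t|\le\lceil t\rceil$ for all $t\in[0,k]$. The sets $N_t$ form a chain, so the independent sets form a laminar matroid. By the definition of $g$, an independent set $A$ satisfies
$$|A\cap S|\le\lceil g(S)\rceil\le k\qquad\text{for every }S\subseteq P. \tag{8}$$

**Lemma 7.2.2.** *There are independent sets $A_u$, contained in the supports of the $x_u$, such that:*

1. *$|A_u\cap S|$ equals $x_u(S)$ rounded up or down, for every prefix $S$ of $u$;*
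2. *the exposure of each product $p$ equals $y_p$ rounded up or down;*
3. *$\sum_u|T_u\setminus A_u|\le\sum_uL_u$.*

*Proof.* When $u$ takes a share strictly between 0 and 1 of a product $p$, either her budget or some set $N_t\ni p$ becomes tight. Every product she takes later has a strictly larger deadline. Her fractional products therefore appear in the same order by rank as by deadline. Each prefix of $u$, and each $N_t$, contains an initial segment of this sequence.

Keep all integral shares fixed and let the fractional shares vary in $[0,1]$. Require two kinds of sums to stay between the floor and the ceiling of their present values: the sum over each initial segment of each customer's sequence, and the sum over all customers for each product.

These constraints come from two laminar families. The incidence matrix of a union of two laminar families is totally unimodular [8] (see also [7]). The resulting polytope is therefore integral, and it contains $x$. Take a vertex maximizing $\sum_u x_u(T_u)$. It satisfies the three statements, and $|A_u\cap N_t|\le\lceil x_u(N_t)\rceil\le\lceil t\rceil$. ∎

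**Lemma 7.2.3.** *If $n\ge2k$ and $1\le c\le k$, some feasible SD-EF$c$ recommendation has loss at most $4\sqrt{k/c}\,D$.*

*Proof.* **Case $D>cm/4$.** Take $z=0$. By $(Q_3)$, the rounded lists have size $k$ and give exposures exactly $b$. By $(Q_1)$, each customer holds at least $\lfloor g(S)\rfloor$ products of each of her prefixes $S$. With (8), this gives SD-EF1. By $(Q_4)$ and the Cauchy–Schwarz inequality,
$$\mathrm{loss}(\mathcal A)\le\sum_uL_u\le\sqrt{2mkD}\le\sqrt{8k/c}\,D .$$

**Case $D\le cm/4$.** Take $z=c$. Call a customer $u$ *safe* if one of the following holds:

- $|A_u\cap S|\ge\min\{\lfloor g(S)\rfloor,\,k-c\}$ for each of her prefixes $S$;
- $|T_u\setminus A_u|\le c$.

A safe customer satisfies the SD-EF$c$ inequalities against every independent list. Under the first condition this follows from (8). Under the second, she holds at least $\min\{|S|,k\}-c$ products of each prefix $S$. After rounding, everyone satisfies the first condition.

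No exposure exceeds its target $b_p$. By $(Q_3)$, a product $q$ below its target has deadline $k$ and exposure at least $e_q$. Hence $b_q=\overline E\le m/2$, and by (1) there are at most $D$ open slots.

Let $\Psi=\sum_u\min\{|T_u\setminus A_u|,c\}$. If $L_u\le c$, then $\kappa_u=g(T_u)$, so $A_u\subseteq T_u$. If $L_u>c$, then $|A_u|\le k-c$. In both cases the term of $u$ is at most her number of open slots. So initially $\Psi\le D$.

We now fill the open slots one at a time. Each step will increase $\Psi$ and the loss by at most 1, so $\Psi\le2D\le cm/2$ throughout. Let $q$ be a product below its target.

- If a customer with an open slot lacks $q$, give it to her.

- Otherwise, all customers lacking $q$ have full lists, and there are more than $m/2$ of them. At most $\Psi/c\le m/2$ customers are missing $c$ or more of their top $k$. So some customer $w$ lacks $q$, has a full list, and satisfies $|T_w\setminus A_w|<c$. Let $u$ have an open slot. By matroid augmentation, some $p\in A_w\setminus A_u$ keeps $A_u\cup\{p\}$ independent. Move $p$ from $w$ to $u$, and give $q$ to $w$.

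Since $d_q=k$, adding $q$ to an independent set of size below $k$ preserves independence. The only customer who loses a product is $w$, and she is safe by the second condition. Each step raises the exposure of $q$ by one and changes no other exposure. After at most $D$ steps, the recommendation is complete, feasible and SD-EF$c$.

It remains to bound the loss. By $(Q_3)$, the customers with $L_u\le c$ contribute at most $D$ to $\sum_uL_u$, and at most $D/c$ customers have $L_u>c$. By $(Q_4)$ and Cauchy–Schwarz, the latter contribute at most $\sqrt{(D/c)\,2kD}$. Filling adds at most $D$. The loss is therefore at most
$$\big(2+\sqrt{2k/c}\big)D\le4\sqrt{k/c}\,D.\qquad∎$$

The lower bound carries over to the utility measure of [16].

**Corollary 7.3.** *Let $k\ge4\gamma$. There are scores for the cascade instance under which every ordinal algorithm that guarantees feasibility and EF$c$ has utility loss $1-\mu_\phi$ at least $J/5$ times that of the best feasible recommendation.*

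*Proof.* Let each $V_u$ tend to the indicator of $T_u$ while preserving the ranking. For each of the finitely many recommendations, $1-\mu_\phi$ tends to $\mathrm{loss}/(mk)$. Now apply §3.4, §4.1 and Lemma 7.2.1. ∎

Finally, access to the scores cannot make the ratio of replacements to shortfall constant.

**Theorem 7.4.** *For $k\ge8c$, there is an instance with $2k\le n<k^2$, $\overline E=mk/n=1$ and $D=k$ in which every feasible EF$c$ recommendation has loss at least $\frac14\lfloor\log_2\frac{k}{4c}\rfloor\,D$.*

*Proof.* Let $I=\lfloor\log_2\frac k{4c}\rfloor$. For $j=1,\dots,I$, there are $2^j$ customers of *level* $j$, so $m=2^{I+1}-2<k$. The products form $m$ blocks of size $k$. The two level-1 customers share one block of level 1. Every other customer has her own block, of her own level. The last block has level $I+1$ and belongs to nobody.

Define the additive cost $\mathrm{cost}_j(p)=(\mathrm{level}(p)-j-1)^+$. A customer of level $j$ gives $p$ the score $I-\mathrm{cost}_j(p)$, plus $\frac1{4k}$ if $p$ is in her block. Her top-$k$ set is her block, so $D=k$. A feasible recommendation uses every product exactly once.

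Let $u$ have level $j<I$ and let $w$ have level $j+1$. The bonuses affect the EF$c$ inequality by at most $\frac12$, and costs are integers. Hence
$$\mathrm{cost}_j(A_u)\le\mathrm{cost}_j(A_w)+cI\le\mathrm{cost}_{j+1}(A_w)+|A_w\setminus T_w|+cI .$$
Let $K_j$ be the sum of $\mathrm{cost}_j(A_u)$ over the customers of level $j$, and let $\Lambda_j$ be their total loss. Averaging over $u$ and $w$ gives
$$K_j\le\tfrac12(K_{j+1}+\Lambda_{j+1})+2^jcI .$$
Write $K=\sum_jK_j$ and $\Lambda=\sum_j\Lambda_j$. Since $K_I=0$, summing over $j$ yields
$$K\le\Lambda+2^{I+1}cI\le\Lambda+kI/2.$$

Every product is used once, so
$$\sum_u\sum_{p\in A_u}\big(\mathrm{level}(p)-\mathrm{level}(u)\big)=kI .$$
A term with $p\in T_u$ is zero, and any other term is at most one more than the cost of $p$ to $u$. Thus $kI\le K+\Lambda\le2\Lambda+kI/2$, and $\Lambda\ge kI/4$. ∎

## 8 Conclusion

For ordinal recommenders with at least $2k$ products, adding EF1 to an exposure guarantee multiplies the number of replaced recommendations by $\Theta(\sqrt k)$ in the worst case. Allowing envy up to any fixed number of items leaves this order unchanged.

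The lower bound is asymptotic. Its instances have exponentially many products and more than $n!$ customers, and they use the full maximin guarantee. It therefore does not conflict with the small losses observed in [16].

We leave open the ratio on instances of polynomial size, the ratio for guarantees bounded away from the maximin share, and a polynomial-time version of the deadline rule. For EF1 algorithms that see the scores, our results place the replacement ratio between $\Omega(\log k)$ and $O(\sqrt k)$.
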